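# A Corrected Factorization with Local Constraints for Discrete AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña (2015) characterized the strictly positive discrete distributions that are Markovian with respect to an AMP chain graph by a factorization and exponentially many marginal constraints. We show that his factorization fails for a graph with five binary variables. We then prove a necessary and sufficient factorization for all AMP chain graphs. It has his potential domains when the connectivity components are triangulated, and it requires at most one local independence per directed edge. We determine exactly which parents can interact with each complete set and, when the variables have enough states, exactly which families of his constraints suffice. Finally, we show that inference costs no more than before, but that maximum likelihood estimation is NP-hard even for a star.

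## 1 Introduction

A chain graph (CG) combines directed and undirected edges without forming a semidirected cycle. The independencies that it represents depend on how it is read. The usual readings are the Lauritzen-Wermuth-Frydenberg (LWF) one [5, 7], the multivariate regression (MVR) one [3], and the Andersson-Madigan-Perlman (AMP) one [1]. Under the LWF reading, a strictly positive distribution satisfies the independencies iff it factorizes according to the graph [5, Theorem 4.1]. Andersson et al. [1, p. 50] doubted that AMP CGs admit a comparable factorization.

Peña [11] proposed one, with a potential for each complete set together with its parents. His addendum [12, Theorem 2] turns it into a necessary and sufficient condition by adding a marginal constraint for every subset of every connectivity component. There are two problems with this result. First, the factorization is not necessary in general (Example 1). Second, the constraints are exponentially many, and each involves all the parents of a component.

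We solve both problems. Theorem 1 gives a necessary and sufficient factorization for every AMP CG. It has at most as many constraints as there are directed edges, and each constraint involves only nodes within distance three of one node. For triangulated components, where Peña's statement turns out to be true, Theorem 1 strengthens it. Theorems 2 and 3 show in what sense the potential domains and the constraints cannot be reduced. We then draw consequences for parameter learning and inference.

## 2 Preliminaries

We use the notation of [11], usually omitting the subscript $G$. The nodes of the CG $G$ form a finite set $V$ of random variables. A variable $X$ has $d_X\ge2$ states, labelled $0,\dots,d_X-1$ unless we say otherwise. States are written in lowercase, and a node is identified with its singleton.

For $X\subseteq V$, the parents $Pa(X)$ are the nodes outside $X$ with a directed edge into $X$. The neighbours $Ne(X)$ are the nodes outside $X$ with an undirected edge to $X$, and $\overline X=X\cup Ne(X)$. The children of a node $A$ are denoted by $Ch(A)$. A nonempty set $X$ is connected if the undirected edges of the induced subgraph $G_X$ connect it. The maximal connected sets are the connectivity components, $Cc(G)$.

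A set is complete if its nodes are pairwise joined by undirected edges, and a clique is a maximal complete set. The complete sets of $G$ form $Cs(G)$. The *moral graph* $G^m$ joins two nodes iff both lie in $K\cup Pa(K)$ for some complete $K$ [11, Section 5].

An undirected graph (UG) is triangulated if every cycle of length at least four has a chord. A triangulation of a UG is a triangulated supergraph on the same nodes. Sets $Q_1,\dots,Q_m$ have the running intersection property (RIP) if each $I_j=Q_j\cap(Q_1\cup\dots\cup Q_{j-1})$ with $j>1$ is included in an earlier $Q_i$. We use three standard facts [7].

- **F1.** Making complete each set in a sequence with the RIP gives a triangulated UG whose cliques are among these sets. Conversely, the cliques of a triangulated UG can be ordered with the RIP, and every distribution $q$ that is Markovian with respect to (wrt) it equals $\prod_j q(Q_j)/q(I_j)$, where $0/0=0$.
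- **F2.** A distribution that is a product of potentials over complete sets of a UG is Markovian wrt that UG.
- **F3.** A real function $f$ of some variables is the sum of its *interactions*
$$f_S(s)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(t,0),$$
where $t$ agrees with $s$ and the variables outside $T$ are set to $0$. If $f$ is a sum of functions of sets $Q_1,\dots,Q_m$, then $f_S=0$ unless $S$ is included in some $Q_j$.

We write $\Delta_Sf=f_S(1,\dots,1)$.

## 3 Factorization

A distribution $p$ is Markovian wrt the AMP CG $G$ if it satisfies all the independencies that $G$ represents. By [1, Theorem 2] and [12, Lemma 1], restated with conditional distributions, this holds iff the following hold for all $C\in Cc(G)$:

- **M1:** $p(V)=\prod_{C'\in Cc(G)}p(C'\mid Pa(C'))$.
- **M2:** $p(C\mid Pa(C))$ is Markovian wrt $G_C$.
- **M3:** For all $D\subseteq C$,
$$p(D\mid Pa(C))=p(D\mid Pa(D)).\tag{1}$$

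For strictly positive $p$, M3 is equivalent to

- **M3′:** For all $A\in Pa(C)$, $p(C\setminus Ch(A)\mid Pa(C))$ does not depend on $A$.

Indeed, M3 with $D=C\setminus Ch(A)$ gives M3′. Conversely, $A\notin Pa(D)$ means that $D\subseteq C\setminus Ch(A)$. So M3′ lets us change the nodes of $Pa(C)\setminus Pa(D)$ one at a time without changing $p(D\mid Pa(C))$.

Peña [12, Theorem 2] states that, for strictly positive $p$, M2 can be replaced by
$$p(C\mid Pa(C))=\prod_{K\in Cs(G_C)}\psi(K,Pa(K)).\tag{2}$$

**Example 1.** Let $G$ consist of the cycle $X_1-X_2-X_3-X_4-X_1$ and the edges $A\to X_1$ and $A\to X_2$. Let $A$ be uniform on $\{0,1\}$, let the $X_i$ take values $\pm1$, and set
$$p(x\mid a)=\frac1{16}\,\frac{(1+\frac a2x_4x_1)(1+\frac a2x_1x_2)(1+\frac a2x_2x_3)}{1+\frac a8x_3x_4}.$$
The numerator sums over $x_1,x_2$ to $4(1+\frac a8x_3x_4)$. Hence $p$ is a strictly positive distribution with $p(x_3,x_4\mid a)=1/4$, which is M3′. M1 is trivial and M2 holds by F2. So $p$ is Markovian wrt $G$.

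The odds ratio of $X_3$ and $X_4$ given $x_1,x_2,a$ is $1$ for $a=0$ and $49/81$ for $a=1$. However, no set $K\cup Pa(K)$ with $K$ complete includes $\{A,X_3,X_4\}$. In a product of potentials over these sets, that odds ratio cannot depend on $a$.

The example refutes Equation 1 of [11] and the only if parts of Theorems 1 and 2 of [12]. The argument in [11] applies M3 to the canonical potential of $K$. But that potential is obtained by fixing the state of $C\setminus K$, whereas M3 concerns summing $C\setminus K$ out.

### 3.1 Domains

We call $S\subseteq C\cup Pa(C)$ a *domain* of $C$ if every triangulation of $G_C$ has a clique $Q$ with $S\subseteq Q\cup Pa(Q)$. The domains of $C$ form the family $Do(C)$. It is closed under taking subsets, and it contains $K\cup Pa(K)$ for every complete $K\subseteq C$. If $G_C$ is triangulated, then it contains only the subsets of these sets.

The *blocks* of $A\in Pa(C)$ in $C$ are the connectivity components of $G_{C\cap Ch(A)}$. A block $B$ of $A$ satisfies $Ne(B)\subseteq C\setminus Ch(A)$. Two connected sets *cross* if their union is connected and neither includes the other. Blocks of the same node never cross.

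**Lemma 1.** *Let $\mathcal B$ be a family of connected subsets of $C$, no two of which cross. Let $Q_0=C\setminus\bigcup\mathcal B$. For $B\in\mathcal B$, obtain $Q_B$ from $\overline B$ by removing all the members of $\mathcal B$ strictly included in $B$. Then, every domain of $C$ is included in $Q\cup Pa(Q)$ for $Q=Q_0$ or for some $Q=Q_B$.*

*Proof.* These sets cover the nodes and edges of $G_C$. Indeed, a node or edge that meets no member of $\mathcal B$ lies in $Q_0$. Otherwise, it lies in $Q_B$ for a smallest member $B$ that it meets.

List $Q_0$ first, and then the $Q_B$ by decreasing $|B|$. A member listed before $B$ either strictly includes $B$, or is disjoint from $B$ and not adjacent to it. So $Q_B$ meets the earlier sets only within $Ne(B)$. Moreover, any member containing a node of $Ne(B)$ strictly includes $B$. Hence $Ne(B)\subseteq Q_{B'}$ for the smallest member $B'$ strictly including $B$, and $Ne(B)\subseteq Q_0$ if there is none.

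Thus the list has the RIP. By F1, it yields a triangulation of $G_C$ whose cliques are among the listed sets. ∎

**Lemma 2.** *Let $S\in Do(C)$ and $A\in Pa(C)$.*

1. *$S\cap C$ is complete.*
2. *If $A\in S$, then $S\subseteq\overline B\cup Pa(\overline B)$ for some block $B$ of $A$. The same inclusion holds for any block $B$ of $A$ that $S$ meets, whether or not $A\in S$.*
3. *$S$ is complete in $G^m$.*

*Proof.* If $X,Y\in C$ are not adjacent, then the complete graph on $C$ minus the edge $X-Y$ is a triangulation of $G_C$. This gives part 1.

For part 2, apply Lemma 1 to the blocks of $A$. Then $Q_0=C\setminus Ch(A)$ and $Q_B=\overline B$. We have $A\notin Pa(Q_0)$, and $\overline B$ is the only one of these sets that meets $B$.

For part 3, it remains by part 1 to consider $A\in S\cap Pa(C)$ and another node $X\in S$. By part 2, there are a block $B$ of $A$ and a node $Y\in\overline B$ that is $X$ or a child of $X$. Choose $Y'\in B$ equal or adjacent to $Y$. Then $A,X\in K\cup Pa(K)$ for the complete set $K=\{Y,Y'\}$. ∎

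**Lemma 3.** *If $p$ is strictly positive and Markovian wrt $G$, then there are positive potentials such that $p(C\mid Pa(C))=\prod_{S\in Do(C)}\psi_{C,S}(S)$.*

*Proof.* Take any triangulation of $G_C$, with cliques $Q_1,\dots,Q_m$ ordered with the RIP. By M2, $p(C\mid Pa(C))$ is Markovian wrt it. So F1 and M3 give
$$p(C\mid Pa(C))=\prod_j\frac{p(Q_j\mid Pa(Q_j))}{p(I_j\mid Pa(I_j))}.\tag{3}$$
Let $f=\log p(C\mid Pa(C))$. By F3, if $f_S\neq0$ then $S\subseteq Q_j\cup Pa(Q_j)$ for some $j$. The interactions of $f$ do not depend on the triangulation, so every such $S$ is a domain. Take $\psi_{C,S}=\exp f_S$. ∎

### 3.2 Necessary and Sufficient Conditions

We say that $p$ *factorizes* according to $G$ if M1 holds and, for all $C\in Cc(G)$,
$$p(C\mid Pa(C))=\frac1{Z_C(Pa(C))}\prod_{S\in Do(C)}\psi_{C,S}(S).\tag{4}$$
Here the potentials are arbitrary positive functions, and $Z_C$ normalizes their product.

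Order the components so that all directed edges point forward, and let $U_C$ be the union of the components before $C$. For $A\in Pa(C)$, let $Mb_C(A)$ be the set of neighbours of $A$ in the moral graph of $G_{U_C}$. For each block $B$ of $A$ in $C$, fix any set $W_{A,B}$ with
$$\big(Mb_C(A)\cup Pa(\overline B)\big)\setminus A\ \subseteq\ W_{A,B}\ \subseteq\ U_C\setminus A.$$
We can now state the main result.

**Theorem 1.** *For any AMP CG $G$ and any strictly positive distribution $p$, the following are equivalent.*

*(a) $p$ is Markovian wrt $G$.*

*(b) $p$ factorizes according to $G$, and Equation 1 holds with $D=Ne(B)$ for every component $C$ and every block $B$ in $C$.*

*(c) $p$ factorizes according to $G$, and $A\perp_p Ne(B)\mid W_{A,B}$ for every node $A$ and every block $B$ of $A$.*

*(d) $p=\prod_{C}\prod_{S\in Do(C)}\psi_{C,S}(S)$ for positive potentials such that, for all $C$ and $A\in Pa(C)$, the function*
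$$F_{C,A}=\sum_{h}\ \prod_{S\in Do(C):\,S\cap(H\cup A)\ne\emptyset}\psi_{C,S}(S)\tag{5}$$
*does not depend on $A$. The sum runs over the states of $H=C\cap Ch(A)$.*

*Proof.* **(a) implies (b).** This follows from M1, M3 and Lemma 3.

**(b) implies (c).** Let $N=Ne(B)$. By M1 and (b), $p(N\mid U_C)=p(N\mid Pa(N))$. Since $A\notin Pa(N)$, we have $Pa(N)\subseteq W_{A,B}\subseteq W_{A,B}\cup A\subseteq U_C$. So $p(N\mid W_{A,B},A)$ and $p(N\mid W_{A,B})$ both equal $p(N\mid Pa(N))$.

**(c) implies (a).** M1 is assumed, and M2 follows from Lemma 2(1) and F2. We prove M3′ by induction along the order of the components. Fix $C$ and $A\in Pa(C)$, and write $U=U_C$, $H=C\cap Ch(A)$ and $R=C\setminus H$.

By the induction hypothesis, $p(U)$ is Markovian wrt $G_U$. By Lemmas 3 and 2(3) and F2, it is then Markovian wrt the moral graph of $G_U$. Hence, for every block $B$ of $A$ in $C$,
$$p(A\mid U\setminus A)=p(A\mid Mb_C(A))=p(A\mid W_{A,B}).\tag{6}$$

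Consider the following two distributions over $U\cup R$:
$$r=p(U,R),\qquad q=p(A\mid U\setminus A)\,p(U\setminus A,R).$$
Let $\mathcal E$ consist of the sets $U$, $(U\setminus A)\cup R$, and $E_B=A\cup W_{A,B}\cup Ne(B)$ for each block $B$ of $A$ in $C$. Then $r$ and $q$ have the same marginal on every set in $\mathcal E$. This is immediate for the first two sets. For the others, Equation 6 and the assumed independence give
$$q(E_B)=p(A\mid W_{A,B})\,p(W_{A,B},Ne(B))=p(E_B).$$

By Lemma 2(1), a domain meets at most one block of $A$. So summing $H$ out of Equation 4 gives
$$r=\frac{p(U)}{Z_C(Pa(C))}\ \prod_{S\cap H=\emptyset}\psi_{C,S}\ \prod_B\Big(\sum_b\prod_{S\cap B\neq\emptyset}\psi_{C,S}\Big).$$
The first factor is a function of $U$. A potential with $S\cap H=\emptyset$ is a function of $(U\setminus A)\cup R$ if $A\notin S$. If $A\in S$, it is a function of some $E_B$ by Lemma 2(2). By the same lemma, the sum associated with $B$ is a function of $E_B$.

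Thus $\log r$ is a sum of functions of sets in $\mathcal E$. So is $\log q$, by its definition. Each of these functions has the same expectation under $r$ and $q$, and therefore
$$\sum_{\text{states of }U\cup R}(r-q)(\log r-\log q)=0.$$
Every term is nonnegative and vanishes only where $r=q$. Hence $r=q$, that is, $A\perp_pR\mid U\setminus A$. So $p(R\mid Pa(C))=p(R\mid U)$ does not depend on $A$, which is M3′.

**(a) and (d) are equivalent.** For any positive potentials, let $g_C=\prod_S\psi_{C,S}$. Then $\sum_hg_C$ equals $F_{C,A}$ times a positive function that does not involve $A$. So $F_{C,A}$ is free of $A$ iff $\sum_hg_C$ is. If (a) holds, then the potentials of Lemma 3 satisfy (d) by M1 and M3′.

If (d) holds, then $\sum_cg_C$ depends on no node of $Pa(C)$, so it is a constant $z_C$. Summing the components out from last to first shows that $p(C\mid U_C)=g_C/z_C$, which is a function of $C\cup Pa(C)$. This gives M1 and M3′. It also gives M2, by Lemma 2(1) and F2. ∎

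Each pair $(A,B)$ accounts for at least one directed edge, so (b) and (c) have at most as many constraints as $G$ has directed edges. With the smallest choice of $W_{A,B}$, the constraint in (c) involves only nodes within distance three of $A$. Condition (d) says what must be added to a bare product of potentials to make it Markovian. For a directed acyclic graph, it is the normalization of the conditional probability tables, up to constants.

The implications towards (a) use only parts 1 and 2 of Lemma 2 about the potentials at hand. So the theorem remains true if $Do(C)$ is enlarged to all the subsets of $C\cup Pa(C)$ with these two properties. Such sets can be recognized in polynomial time.

One cannot go further and allow all the complete sets of $G^m$. Consider the path $X_1-X_2-X_3-X_4$ with $A\to X_1$ and $A\to X_4$, and with all variables taking values $\pm1$. The set $\{A,X_2,X_3\}$ is complete in $G^m$. The distribution proportional to $1+ax_2x_3/2$ satisfies the constraints in (b), but it violates M3.

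### 3.3 Sharpness

We call $S\subseteq C\cup Pa(C)$ *needed* if there is a strictly positive Markovian $p$ such that every factorization of $p(C\mid Pa(C))$ has a potential whose arguments include $S$. Subsets of needed sets are needed. The next theorem holds for all numbers of states.

**Theorem 2.** *Let $K\subseteq C$, $L\subseteq Pa(C)$ and $L'=L\setminus Pa(K)$. Assume that no two blocks in $C$ of nodes of $L'$ cross. The following are equivalent.*

*(a) $K\cup L$ is a domain.*

*(b) $K$ is complete and, if $L'\neq\emptyset$, there is a connected $B\subseteq C$ such that $K\subseteq Ne(B)$ and $B\subseteq Ch(A)$ for all $A\in L'$.*

*(c) $K\cup L$ is needed.*

*Proof.* Lemma 3 shows that (c) implies (a).

Assume (a). Then $K$ is complete by Lemma 2. If $L'\neq\emptyset$, apply Lemma 1 to the blocks of the nodes of $L'$. These nodes have no child in $Q_0$, so $K\cup L'\subseteq Q_B\cup Pa(Q_B)$ for some $B$. Each $A\in L'$ has a child in $Q_B$. Let $B'$ be the block of $A$ containing that child. Then $B\cup B'$ is connected and $B'$ is not strictly included in $B$. Hence $B\subseteq B'\subseteq Ch(A)$. Finally, $K\subseteq\overline B$, and $K\cap B=\emptyset$ because $L'\cap Pa(K)=\emptyset$. This gives (b).

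Assume (b). We may suppose that $K\neq\emptyset$. Otherwise, either $L=\emptyset$ and there is nothing to prove, or we can replace $K$ by a node of $B$, which makes $L'$ empty. We first construct a positive $p_0(C\mid L')$ that satisfies M2 and M3 and has $\Delta_{K\cup L'}\log p_0\neq0$.

If $L'=\emptyset$, let $p_0$ be proportional to $2$ when $k=(1,\dots,1)$ and to $1$ otherwise. Then $\Delta_K\log p_0=\log2$.

If $L'\neq\emptyset$, let $m(b,k)$ count the following edges:

- the edges within $B$ whose ends are in different states, and
- the edges $X-Y$ with $X\in B$, $Y\in K$, $x\neq0$ and $y\neq1$.

Let $p_0(C\mid l')$ be uniform unless $l'=(1,\dots,1)$. In that case, let $C\setminus B$ be uniform and, given $C\setminus B$, let $B$ have the distribution
$$\epsilon^{m(b,k)}/z(k),\qquad z(k)=\sum_b\epsilon^{m(b,k)},\qquad\epsilon>0.$$
M2 holds by F2, because $K$ is complete. M3 holds because a set $D$ either misses $B$, and is then uniformly distributed, or satisfies $L'\subseteq Pa(D)$.

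Since $m(0,k)=0$, we have $\Delta_{K\cup L'}\log p_0=-\Delta_K\log z$. Let $d=\min_{X\in B}d_X$. As $\epsilon\to0$, $z(k)$ tends to $d$ if $k=(1,\dots,1)$ and to $1$ otherwise. So $\Delta_K\log z\to\log d>0$, and any small enough $\epsilon$ works.

Now assign each node of $Pa(K)$ to one of its children in $K$. Obtain $p(C\mid Pa(C))$ from $p_0$ by exchanging the states $0$ and $1$ of $X\in K$ whenever an odd number of the nodes assigned to $X$ are in state $1$. Each node is relabelled according to its own parents, so M2 and M3 are preserved. Each exchange reverses the sign of the alternating sum over $K$. Therefore
$$\Delta_{K\cup L'\cup Pa(K)}\log p(C\mid Pa(C))=(-2)^{|Pa(K)|}\,\Delta_{K\cup L'}\log p_0\neq0.$$
Complete $p$ through M1, with uniform conditional distributions for the other components. By F3, $K\cup L'\cup Pa(K)$ is needed, and so is its subset $K\cup L$. ∎

In particular, $Do(C)$ is exactly the family of needed sets if $G_C$ is triangulated, or if no two blocks in $C$ cross. Moreover, the assumption of the theorem always holds when $L$ is a single node. Thus, in every AMP CG, **a complete set $K$ and a parent $A$ need a common potential iff $K\subseteq\overline B$ for some block $B$ of $A$.**

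**Corollary 1.** *Let $J$ be a connected UG. If $J$ is triangulated, then Equation 2 holds whenever $G_C=J$ and $p$ is Markovian wrt $G$, even if $p$ has zeros. Otherwise, adding one parent to $J$ gives an AMP CG for which Equation 2 fails for some strictly positive Markovian distribution, whatever the numbers of states.*

*Proof.* The first claim is Equation 3, whose derivation does not use positivity. For the second, take a chordless cycle of length at least four. Let $K$ consist of two consecutive nodes of it, and let $B$ consist of the rest. Add a node $A$ with $Ch(A)=B$. By Theorem 2, $K\cup A$ is needed. However, no complete set includes $K$ and a node of $B$, so no potential in Equation 2 includes $K\cup A$. ∎

We next determine which instances of Equation 1 have to be imposed.

**Theorem 3.** *Assume that every node with a parent has at least as many states as neighbours. For each component $C$, let $\mathcal D_C$ be a family of subsets of $C$. The following are equivalent.*

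*(a) Every strictly positive $p$ that factorizes according to $G$, and satisfies Equation 1 for all $C$ and $D\in\mathcal D_C$, is Markovian wrt $G$.*

*(b) Whenever $B$ is a block of $A$ in $C$ and $Ne(B)\neq\emptyset$, some $D\in\mathcal D_C$ satisfies $Ne(B)\subseteq D\subseteq C\setminus Ch(A)$.*

*Moreover, (b) implies (a) for all numbers of states.*

*Proof.* Under (b), the imposed constraints imply that $p(Ne(B)\mid Pa(C))$ does not depend on $A$. By M1, this is condition (c) of Theorem 1 with $W_{A,B}=U_C\setminus A$. So (a) holds.

For the converse, fix a block $B$ of $A$ in $C$ with $N=Ne(B)\neq\emptyset$. It suffices to construct a strictly positive $p$ that factorizes and violates Equation 1 exactly for the sets $D$ with $N\subseteq D\subseteq C\setminus Ch(A)$.

Take a spanning tree of $G_B$, and attach each node of $N$ to it by one edge of $G$. Let $X_0-Y_0$ be one of the attaching edges, with $Y_0\in N$. Root the tree at $X_0$, and delete every node whose subtree contains no node of $N$.

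Set $k_X=1$ for $X\in N$. For any other node $X$ of the tree, let $k_X$ be its number of immediate successors different from $Y_0$. Then $k_X\le d_X-1$ by the assumption on the states, and $k_X\ge1$ unless $X=X_0$. Let $h_X(x)=(-1)^{k_X-x}\binom{k_X}{x}$, which is zero for $x>k_X$. The usual identities for finite differences give
$$\sum_xh_X(x)\,x^j=0\quad(0\le j<k_X),\qquad\sum_xh_X(x)\,x^{k_X}=k_X!.\tag{7}$$

Let $X_0$ and all the nodes outside the tree be independent and uniform. Generate the remaining nodes down the tree by
$$p(y_0\mid x_0,a)=\frac{1+\epsilon\,a\,h_{X_0}(x_0)h_{Y_0}(y_0)}{d_{Y_0}},\qquad p(y\mid x)=\frac{1+\epsilon\,x\,h_Y(y)}{d_Y},$$
where $Y\ne Y_0$ is an immediate successor of $X$. By Equation 7, these are strictly positive conditional distributions for small $\epsilon>0$. The resulting $p$ satisfies M1 and Equation 2, so it factorizes according to $G$.

For a tree node $Y\notin\{X_0,Y_0\}$ with predecessor $X$, let $N_Y$ be the set of nodes of $N$ in the subtree of $Y$. We claim that
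$$p(n_Y\mid x)=\alpha_Y(n_Y)+c_Y\,x\prod_{Z\in N_Y}h_Z(z)$$
for some function $\alpha_Y$ and some $c_Y>0$. This is clear if $Y\in N$. Otherwise, by induction, $p(n_Y\mid y)$ is a product of $k_Y$ such expressions. It is therefore a polynomial in $y$ of degree at most $k_Y$, whose coefficient of $y^{k_Y}$ is a positive multiple of $\prod_{Z\in N_Y}h_Z(z)$. Multiplying by $p(y\mid x)$, summing over $y$ and using Equation 7 proves the claim.

The same computation at the root gives
$$p(n\mid a)=\alpha(n)+c\,a\prod_{Z\in N}h_Z(z),\qquad c>0.$$
This depends on $a$, but it ceases to do so when any node of $N$ is summed out.

Now, $p(C\mid Pa(C))$ depends on no parent other than $A$, so Equation 1 holds if $A\in Pa(D)$. If $D\subseteq C\setminus Ch(A)$, then $D\setminus N$ lies outside the tree. In that case, Equation 1 fails iff $N\subseteq D$. ∎

## 4 Parameter Learning

Peña [11, Section 4] fits his potentials with the iterative proportional fitting procedure (IPFP). The resulting estimates cannot converge to the distribution in Example 1, because their two conditional odds ratios always coincide. Running the IPFP over the domains of Section 3.1 removes this defect: by Lemma 3, the log-linear model that it fits contains every strictly positive Markovian distribution.

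The estimates still need not be Markovian. The addendum [12] leaves open how to maximize the likelihood under the constraints. We show that no polynomial time algorithm does so unless P = NP, even when all the domains have at most three nodes.

**Theorem 4.** *Given an AMP CG, a list of data instances and a rational number $\tau$, it is NP-hard to decide whether some strictly positive Markovian distribution has likelihood at least $\tau$. This holds even if the only edges are $A\to Y$ and $Y-X_1,\dots,Y-X_n$, and all the variables except $A$ are binary.*

*Proof.* It is NP-complete to decide whether a simple graph $\Gamma$ on $\{1,\dots,m\}$ has a cut with at least $k$ edges [6]. We may assume that $m\ge3$ and $k\ge1$.

Let $A$ have states $1,\dots,m$, and let the other variables take values $\pm1$. Create $m^2$ variables $X_i$ for each edge of $\Gamma$. Let $\sigma_i(a)$ be $1$ at one end of the edge of $X_i$, $-1$ at the other end, and $0$ elsewhere. The data consist of $4m$ instances, one for each $(a,y,w)\in\{1,\dots,m\}\times\{\pm1\}^2$. In this instance, $A=a$, $Y=y$, and
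$$X_i=\sigma_i(a)\,y\ \text{ if }\sigma_i(a)\neq0,\qquad X_i=w\ \text{ otherwise}.$$

Let $\ell(p)$ be the average log-likelihood of $p$ minus that of the uniform distribution, and let
$$\kappa=\tfrac12\big(1+\tfrac2m\big)\log\big(1+\tfrac2m\big)+\tfrac12\big(1-\tfrac2m\big)\log\big(1-\tfrac2m\big).$$
Pinsker's inequality gives $\kappa\ge2/m^2$. We show that some strictly positive Markovian $p$ has $\ell(p)\ge km^2\kappa$ iff $\Gamma$ has a cut with at least $k$ edges. The corresponding threshold $\tau$ is rational and has polynomial size, because $e^{4m\kappa}=(1+2/m)^{2m+4}(1-2/m)^{2m-4}$.

By M1–M3, $p$ is Markovian iff $p=p(a)p(y\mid a)\prod_ip(x_i\mid y,a)$ and $(X_1,\dots,X_n)$ is independent of $A$. For such a $p$, let $\tilde X_i$ and $\tilde Y$ be the variables standardized to mean zero and variance one given $A=a$. Since $Y$ is binary, $E[\tilde X_i\mid Y,a]=\rho_i(a)\tilde Y$ for some number $\rho_i(a)$. Let $\gamma(a)=E[\tilde Y^3\mid a]$. For distinct $i,j,l$, the moments
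$$E[\tilde X_i\tilde X_j\mid a]=\rho_i(a)\rho_j(a),\qquad E[\tilde X_i\tilde X_j\tilde X_l\mid a]=\rho_i(a)\rho_j(a)\rho_l(a)\gamma(a)\tag{8}$$
do not depend on $a$. There are two cases.

*Case 1: for every $a$, at most two of the $\rho_i(a)$ are nonzero.* In the data, $A$ is uniform, and so are $Y$ and each $X_i$ given $A=a$. By Jensen's inequality, the factors $p(a)$ and $p(y\mid a)$ contribute at most zero to $\ell(p)$. So do the factors $p(x_i\mid y,a)=p(x_i\mid a)$ with $\rho_i(a)=0$. Each instance has at most two further factors. Hence $\ell(p)\le2\log2<km^2\kappa$.

*Case 2: for some $a_0$, three of the $\rho_i(a_0)$ are nonzero, say for $i=1,2,3$.* By Equation 8, $\rho_1^2=(\rho_1\rho_2)(\rho_1\rho_3)/(\rho_2\rho_3)$ does not depend on $a$. Write $\rho_1(a)=s_a\rho_1(a_0)$ with $s_a=\pm1$. Equation 8 then gives $\rho_i(a)=s_a\rho_i(a_0)$ for all $i$, and $\gamma(a)=s_a\gamma(a_0)$.

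With $\pi=p(Y=1\mid a)$, we have $\gamma(a)=(1-2\pi)/\sqrt{\pi(1-\pi)}$, which determines $\pi$. So, for $Y'=s_AY$, the distribution of $(Y',X_1,\dots,X_n)$ given $A=a$ does not depend on $a$. That is,
$$p=p(a)\,q(s_ay)\prod_iq_i(x_i\mid s_ay).$$
Conversely, every distribution of this form is Markovian.

For fixed signs $s$, the likelihood of this form is maximized by the empirical frequencies. These are uniform for $A$ and $Y'$. Given either value of $Y'$, the frequency of $X_i=Y'$ is
$$\frac12+\frac1{2m}\sum_as_a\sigma_i(a).$$
This equals $\frac12\pm\frac1m$ if $s$ cuts the edge of $X_i$, and $\frac12$ otherwise. So the maximizer is strictly positive, and its value of $\ell$ is $m^2\kappa$ times the number of edges cut by $s$. Together with Case 1, this proves the claim. ∎

## 5 Inference

By Lemma 2(3), every domain lies in a clique of any triangulation of $G^m$. So the junction tree algorithm of [8], as adapted in [11, Section 5], applies to the potentials in Theorem 1(d) with the same tree and the same table sizes.

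Theorem 1 also lets us check a proposed model. Its proof shows that the products $g_C$ of given positive potentials are, up to constants, the conditional distributions of a Markovian distribution iff no $F_{C,A}$ depends on $A$. This can be tested with polynomially many arithmetic operations in two situations.

- If the degrees in $G$ are bounded, then Equation 5 involves a bounded number of variables by Lemma 2(2). It can be evaluated directly, whatever the treewidth of $G^m$.
- If a junction tree with tables of polynomial size is given, then we test whether $\sum(F_{C,A}|_{A=a}-F_{C,A}|_{A=0})^2=0$ for each $a$, summing over the remaining arguments. Expanding the square gives three sums of products of potentials over two copies of $H$. Each can be evaluated on the same tree, with the table sizes at most squared.

## 6 Discussion

We have replaced the factorization of [11, 12] by one that is valid for all AMP CGs, and reduced its constraints to one local independence per block. Two questions of minimality remain open. In a non-triangulated component, we have not determined whether a domain $K\cup L$ is needed when nodes of $L\setminus Pa(K)$ have crossing blocks. Nor have we determined the sufficient families of constraints when some variables have fewer states than neighbours. Neither question affects Theorem 1.

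The moral graph used here is the augmented graph of Andersson et al. [1]. Their global Markov property and the Hammersley-Clifford theorem give a factorization over its cliques. As shown after Theorem 1, that factorization is too coarse for the constraints on blocks to suffice. Their local and pairwise Markov properties assume the composition property, which discrete distributions may lack. Peña [13] removes that assumption, but his local and pairwise properties again range over all the subsets of a component.

Drton [4] reduces the marginal constraints of MVR CGs to connected sets, and shows that discrete AMP models can be singular. Nicolussi and Colombi [10] give a marginal log-linear parameterization for a smooth subclass of the AMP models. Theorem 1 covers the singular models as well.

Two of the ideas used above are classical. The step $r=q$ in Theorem 1 is the uniqueness argument for log-linear models with given marginals, which goes back to Birch [2]. The use of second and third moments in Theorem 4 is the identification method of latent class analysis [9].

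## References

1. Andersson, S.A., Madigan, D., Perlman, M.D.: Alternative Markov properties for chain graphs. Scandinavian Journal of Statistics 28, 33–85 (2001)
2. Birch, M.W.: Maximum likelihood in three-way contingency tables. Journal of the Royal Statistical Society B 25, 220–233 (1963)
3. Cox, D.R., Wermuth, N.: Multivariate Dependencies: Models, Analysis and Interpretation. Chapman & Hall (1996)
4. Drton, M.: Discrete chain graph models. Bernoulli 15, 736–753 (2009)
5. Frydenberg, M.: The chain graph Markov property. Scandinavian Journal of Statistics 17, 333–353 (1990)
6. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science 1, 237–267 (1976)
7. Lauritzen, S.L.: Graphical Models. Oxford University Press (1996)
8. Lauritzen, S.L., Spiegelhalter, D.J.: Local computations with probabilities on graphical structures and their application to expert systems. Journal of the Royal Statistical Society B 50, 157–224 (1988)
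9. Lazarsfeld, P.F., Henry, N.W.: Latent Structure Analysis. Houghton Mifflin (1968)
10. Nicolussi, F., Colombi, R.: Type II chain graph models for categorical data: A smooth subclass. Bernoulli 23(2) (2017)
11. Peña, J.M.: Factorization, inference and parameter learning in discrete AMP chain graphs. arXiv:1501.06727 (2015)
12. Peña, J.M.: Factorization, inference and parameter learning in discrete AMP chain graphs: Addendum. Distributed with arXiv:1501.06727
13. Peña, J.M.: Alternative Markov and causal properties for acyclic directed mixed graphs. arXiv:1511.05835 (2015)
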